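\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\KG}{\mathrm{KG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{corollary}[theorem]{\sc Corollary}
\newtheorem{definition}[theorem]{\sc Definition}

\begin{document}

\title{Finite-time Bounds for the Knowledge-Gradient Policy:
Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bayesian ranking and selection with a budget of $N$ measurements.
The main theorem of Wang and Powell asserts that, if the value of information
is submodular, the knowledge-gradient policy attains a fraction
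$1-(1-1/N)^N$ of the optimal prior-value. No proof of this theorem at full
strength can be given, because it is false. Over general priors the best
possible fraction is exactly $1/N$. With independent normal priors and normal
noise, the fraction can still be $O(\sqrt{\log N/N})$, and the same is true of
the expected gain that the policy actually earns. We also prove a corrected
theorem in a few lines. It gives the asserted constant for the batch form of
the policy, and for the policy itself whenever its choices do not depend on the
observed values.
\end{abstract}

\section{Introduction}

In a ranking and selection (R\&S) problem, an experimenter spends a limited
number of noisy measurements on finitely many alternatives and then recommends
one of them. The knowledge-gradient (KG) policy always takes the measurement
that would be best if it were the last. It goes back to Gupta and Miescke
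\cite{GM}, and was developed by Frazier, Powell and Dayanik \cite{FPD}. Since
the policy is greedy, one may hope that diminishing returns keep it within a
constant factor of the optimum.

Nemhauser, Wolsey and Fisher proved the factor $1-(1-1/N)^N$ for greedy
maximization of a monotone submodular function \cite{NWF}. Golovin and Krause
extended the argument to adaptive policies, assuming diminishing returns along
every history \cite{GK}. Wang and Powell observed that this assumption fails
for normal R\&S problems \cite{WP}. They assumed instead that the value of
information of a fixed allocation is submodular, and stated the same factor
for the \emph{prior-value} of KG \cite[Theorem 4.14]{WP}. Their argument uses
policy concatenation, policy truncation and a linear program. Li and Gao later
pointed out that the assumption is hard to verify and can fail \cite{LG}. Our
concern is with the conclusion when the assumption holds.

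Several related phenomena are known. Frazier and Powell showed that the value
of repeated measurements need not be concave, so that a one-step rule can
undervalue them \cite{FP}. Our normal counterexample uses this effect, arranged
to be absent at the prior and present at the posteriors that KG reaches. Chen,
Peng, Schoenebeck and Tao showed that feedback can mislead a greedy policy in
influence maximization \cite{CPST}. There submodularity survives conditioning,
and the factor $1-1/e$ against fixed choices is retained. In stochastic
probing, the prior-value appears as the value of the random-walk non-adaptive
strategy; see \cite{BSZ}.

This paper set out to simplify the proof of the theorem of Wang and Powell.
That cannot be done for the theorem as stated, and we contribute the following
instead. First, we give a short proof of a corrected statement
(Theorem~\ref{thm:correct}). The argument is that of \cite{NWF}, followed by
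one expectation. Second, the bound is claimed in \cite[Section 4]{WP} for every
prior and noise model, and we show that in this generality it fails for every
$N\ge2$, the right constant being $1/N$ (Theorem~\ref{thm:general}). Third, we
show that no positive constant independent of $N$ is valid even for independent
normal beliefs (Theorem~\ref{thm:normal}). We know of no earlier
counterexample. No result of \cite{WP} is used in the proofs.

Sections 2 and 3 fix the model and the policy. Section 4 contains the corrected
theorem and the two counterexamples. Section 5 verifies that the normal
counterexample has a submodular value of information, and Section 6 concludes.

\section{Ranking and Selection Problems}

Let $\X$ be a finite set of alternatives whose means $\mu=(\mu_x)_{x\in\X}$
have an integrable prior. Given $\mu$, measurements are independent, and the
law of a measurement of $x$ depends on $\mu$ only through $\mu_x$. At time
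$n=0,\dots,N-1$ a policy $\pi$ chooses an alternative $x^n$, using the
information $\F^n$ from the first $n$ measurements. We write
$\theta^n=\E[\mu\mid\F^n]$. The expected gain of $\pi$ is
\[
V^\pi=\E\max_x\theta^N_x-\max_x\theta^0_x .
\]
An \emph{allocation} is a vector $z\in\{0,1,2,\dots\}^{\X}$ of measurement
counts, or equivalently a multi-set. Its size is $|z|=\sum_xz_x$, and $e_x$ is
a single measurement of $x$. The random allocation made by a policy in its
first $n$ steps is $Z^n$.

In the \emph{independent normal model}, the
$\mu_x\sim\mathcal N(\theta^0_x,\sigma_x^2)$ are independent and the noise is
$\mathcal N(0,\sigma_W^2)$, with all variances positive. Put
\[
r_x(k)=\big(\sigma_x^{-2}+k\sigma_W^{-2}\big)^{-1},
\qquad t_x(k)=\sigma_x^2-r_x(k).
\]
By Bayes' rule, measuring $x$ at time $n$, after $k$ earlier measurements of
$x$, changes only the coordinate $x$, and
\begin{equation}\label{eq:update}
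\theta^{n+1}_x=\theta^n_x+\sqrt{t_x(k+1)-t_x(k)}\;G_{n+1},
\end{equation}
where $G_{n+1}$ is standard normal and independent of $\F^n$. After a fixed
allocation $z$, the posterior means are independent with laws
$\mathcal N(\theta_x^0,t_x(z_x))$.

\section{Knowledge Gradient}

The KG policy chooses $x^n$ to maximize
\[
\nu^n_x=\E\big[\max_{x'}\theta^{n+1}_{x'}-\max_{x'}\theta^n_{x'}
\,\big|\,\F^n,\ x^n=x\big].
\]
Jensen's inequality gives $\nu^n_x\ge0$. Both counterexamples below hold for
every tie-breaking rule.

Let $G$ be standard normal with distribution function $\Phi$, and let $\phi_t$
be the $\mathcal N(0,t)$ density. Define
\begin{equation}\label{eq:psi}
\psi(y,t)=\E\big(\sqrt t\,G-|y|\big)^+=\frac12\int_0^t\phi_u(y)\,du,
\end{equation}
so that $\E\max(\sqrt t\,G,y)=\max(0,y)+\psi(y,t)$. The function $\psi$ is
strictly increasing in $t$. For $t>0$ it decreases in $|y|$ with slope
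$-\Phi(-|y|/\sqrt t)$, and
\begin{equation}\label{eq:bounds}
\psi(y,t)\le t\phi_t(y),\qquad \phi_t(y)\le t^{-1/2},\qquad
|\partial_t\phi_t(y)|\le t^{-3/2}.
\end{equation}
The first bound holds because
$t\phi_t(y)=\E[\sqrt t\,G;\ \sqrt t\,G>|y|]$. In the independent normal model,
\eqref{eq:update} gives the familiar formula \cite{FPD}
\begin{equation}\label{eq:kg}
\nu^n_x=\psi\Big(\theta^n_x-\max_{x'\ne x}\theta^n_{x'},\
t_x(Z^n_x+1)-t_x(Z^n_x)\Big).
\end{equation}

\section{Finite-time Analysis of the Knowledge Gradient Policy}

We recall the asserted bound in Section~\ref{sec:value} and prove a corrected
version in Section~\ref{sec:correct}. Sections~\ref{sec:general}
and~\ref{sec:normal} show that a correction is necessary.

\subsection{The Value of Information}\label{sec:value}

The \emph{value of information} $v(z)$ is the expected gain from measuring
according to the fixed allocation $z$. Its increments are
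$\rho_x(z)=v(z+e_x)-v(z)$. If the first $n=|z|$ measurements are fixed in
advance to be $z$, then
\begin{equation}\label{eq:rho}
\rho_x(z)=\E\,\nu^n_x\ge0 .
\end{equation}
Thus $v$ is nondecreasing, and $v(0)=0$.

\begin{definition}[Prior-value \cite{WP}]
The prior-value of a policy $\pi$ is
\[
F^\pi=\sum_{|z|=N}\Prob(Z^N=z)\,v(z)=\E\,v(Z^N).
\]
\end{definition}

Since $F^\pi$ is an average of values of $v$, and fixed allocations are
policies, the optimal prior-value is
\[
F^*=\max_{|z|=N}v(z).
\]

\begin{assumption}\label{ass}
The function $v$ is submodular: $\rho_x(z)\ge\rho_x(z')$ for all $x\in\X$ and
all allocations $z\le z'$.
\end{assumption}

Write $\alpha=1-1/N$. Theorem 4.14 of \cite{WP} asserts that
Assumption~\ref{ass} implies
\begin{equation}\label{eq:claim}
F^{\KG}\ge(1-\alpha^N)F^*.
\end{equation}
Note that $1-\alpha^N>1-1/e>0.63$ for every $N$.

\subsection{A Corrected Guarantee on Prior-optimality}\label{sec:correct}

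For any policy, define the \emph{defect} at time $n$ by
\[
\varepsilon_n=\max_x\E\,\rho_x(Z^n)-\E\,\rho_{x^n}(Z^n).
\]

\begin{theorem}\label{thm:correct}
Under Assumption~\ref{ass}, for every prior, noise model and policy $\pi$,
\[
F^\pi\ \ge\ (1-\alpha^N)F^*-\sum_{n=0}^{N-1}\alpha^{N-1-n}\varepsilon_n .
\]
\end{theorem}

\begin{proof}
Choose $z^*$ with $|z^*|=N$ and $v(z^*)=F^*$. By monotonicity and
submodularity,
\begin{equation}\label{eq:one}
F^*\le v(Z^n+z^*)\le v(Z^n)+\sum_xz^*_x\,\rho_x(Z^n).
\end{equation}
Put $a_n=F^*-\E\,v(Z^n)$ and take expectations. This gives
$a_n\le N(a_n-a_{n+1}+\varepsilon_n)$, that is,
$a_{n+1}\le\alpha a_n+\varepsilon_n$. Now iterate from $a_0=F^*$.
\end{proof}

By \emph{batch KG} we mean the rule that chooses
$x^n\in\arg\max_x\rho_x(Z^n)$ without looking at the observed values; compare
\cite{WRBMP}.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, the bound $F^\pi\ge(1-\alpha^N)F^*$ holds for
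\begin{enumerate}
\item batch KG;
\item KG, whenever its sequence of choices is deterministic;
\item KG in the independent normal model with two alternatives, with ties
broken in a fixed order.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $\varepsilon_n\le0$ by definition. In the second,
\eqref{eq:rho} gives
$\rho_x(Z^n)=\E\,\nu^n_x\le\E\,\nu^n_{x^n}=\rho_{x^n}(Z^n)$ for all $x$, so
$\varepsilon_n=0$. In the third, \eqref{eq:kg} shows that KG maximizes
$t_x(Z^n_x+1)-t_x(Z^n_x)$, so its choices are deterministic.
\end{proof}

The third case includes the two-alternative problems for which
\cite[Section 5]{WP} verifies Assumption~\ref{ass}.

The same recursion gives the other bound discussed in \cite{WP}, which assumes
adaptive submodularity and is not affected by our counterexamples. The result
and its proof are due to Golovin and Krause \cite{GK}; see
Appendix~\ref{app:adaptive}.

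\begin{proposition}\label{prop:adaptive}
Suppose that, for every $x$, the value $\nu_x$ never increases when the history
of measurements is extended. Then $V^{\KG}\ge(1-\alpha^N)V^\pi$ for every
policy $\pi$ with budget $N$.
\end{proposition}

The defect locates the gap in the argument for \eqref{eq:claim}. The last
inequality of \cite[Appendix A.3]{WP}, combined with the lower bound on its
right side used earlier in that appendix, requires
\[
\sum_x\Prob(x^n=x\mid Z^n=z)\,\rho_x(z)\ \ge\ \max_x\rho_x(z).
\]
This holds only if KG almost surely chooses a maximizer of $\rho_x(Z^n)$. But
KG maximizes $\nu^n_x$, which depends on the observed values, whereas
$\rho_x(z)$ averages over them.

\subsection{The Exact Guarantee for General Priors}\label{sec:general}

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass}, $F^{\KG}\ge F^*/N$. Over general priors and noise
models, the constant $1/N$ is best possible for every $N\ge2$. In particular,
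\eqref{eq:claim} fails for every $N\ge2$.
\end{theorem}

\begin{proof}
The first choice of KG maximizes $\nu^0_x=v(e_x)$. So \eqref{eq:one} with $n=0$
and monotonicity give $F^*\le N\max_xv(e_x)\le NF^{\KG}$.

For the example, let measurements be exact and let $0<p<1/(N+1)$. A hidden
variable $J$ takes each of the values $0,1,\dots,N$ with probability $p$, and
otherwise takes the value $*$. There is one alternative with known mean $0$,
and there are alternatives $b_1,\dots,b_N,d_1,\dots,d_N$ with
\[
\mu_{b_i}=\begin{cases}1&\text{if }J=i,\\-2&\text{if }J=*,\\
-1&\text{otherwise,}\end{cases}
\qquad
\mu_{d_i}=\begin{cases}1&\text{with probability }p^2,\\
-1&\text{otherwise.}\end{cases}
\]
The $\mu_{d_i}$ are independent of each other and of $J$.

Until a $1$ is observed, every alternative has posterior probability at most
$1/2$ of having mean $1$. For an unmeasured $b_i$, this is because $J=i$ and
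$J=0$ are equally likely and produce the same observations. Hence
$\max_x\theta^n_x$ is $1$ if a $1$ has been observed, and $0$ otherwise.
Therefore
\[
v(z)=\Prob\Big(\bigcup_{x:\,z_x>0}\{\mu_x=1\}\Big).
\]
The increment $\rho_x(z)$ is the probability of the part of $\{\mu_x=1\}$
outside this union, so Assumption~\ref{ass} holds. Measuring each $b_i$ once
attains the union bound, so $F^*=Np$.

Until a $1$ is observed, $\nu^n_x=\Prob(\mu_x=1\mid\F^n)$. Thus KG begins with
some $b_i$. With probability at least $1-(2N+1)p$ we have $J=*$ and
$\mu_{d_j}=-1$ for all $j$. In that case the first observation reveals $J$,
every later measurement goes to a new $d_j$, and $v(Z^N)\le p+Np^2$. In all
cases $v(Z^N)\le Np$. Consequently
\[
\frac{F^{\KG}}{F^*}\le\frac{p+Np^2+(2N+1)p\cdot Np}{Np}=\frac1N+(2N+2)p,
\]
and we let $p\to0$.
\end{proof}

\subsection{Independent Normal Beliefs}\label{sec:normal}

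The preceding example has a correlated discrete prior and no noise. Excluding
these features does not restore the bound, and neither does replacing the
prior-value of KG by its expected gain.

\begin{theorem}\label{thm:normal}
For every $N\ge2$ there is an instance of the independent normal model with
$N+2$ alternatives that satisfies Assumption~\ref{ass} and has
\[
\frac{\max(F^{\KG},V^{\KG})}{F^*}\ \le\
\frac{2\sqrt\pi\,\big(1+\sqrt{2+2\log N}\,\big)}{\sqrt N}.
\]
The right side is less than $0.56$ for $N\ge1000$, and tends to $0$ as
$N\to\infty$.
\end{theorem}

Fix $N$, put $\delta=N^{-3/2}$, and let $s$ be a large parameter. The instance
has noise variance $\sigma_W^2=N$ and consists of
\begin{itemize}
\item two \emph{contenders}, called $1$ and $2$, each with prior
$\mathcal N(0,1)$;
\item $N$ \emph{decoys}, each with prior $\mathcal N(-m,s^2)$.
\end{itemize}
For a contender $x$ we have $t_x(k)=k/(N+k)$. For a decoy $d$, put
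$\tau=t_d(1)\in[s^2-N,s^2]$. We define $m>0$ by
\[
\psi(m,\tau)=\delta,
\]
which has a unique solution when $s$ is large.

A gain of order one is available from the contenders, but it takes order $N$
measurements. Once their posterior means have drifted slightly apart, one more
measurement of them is worth less than the amount, about $\delta$, offered by a
new decoy. KG then spends its budget on decoys, which together are worth only
about $N\delta=N^{-1/2}$.

From now on, all limits are as $s\to\infty$ with $N$ fixed. The following
elementary estimates are proved in Appendix~\ref{app:scales}.

\begin{lemma}\label{lem:scales}
We have $m/s\to\infty$ and $m/s^2\to0$. There are $B=B(s)\le m/2$ and
$\eta=\eta(s)\to0$ with the following properties.
\begin{enumerate}
\item $\psi(m+y,\tau)\ge\delta/2$ whenever $|y|\le B$.
\item Under any policy with any budget, the event
\[
A=\big\{|\theta^n_1|\le B,\ |\theta^n_2|\le B,\ \theta^n_d\le-m/2
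\text{ for all $n$ and all decoys $d$}\big\}
\]
has probability at least $1-\eta$.
\end{enumerate}
\end{lemma}

On $A$, the posterior mean of a decoy never exceeds that of a contender.

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Assumption~\ref{ass} holds for large $s$ by Theorem~\ref{thm:sub} below. Also
\begin{equation}\label{eq:opt}
F^*\ge v(Ne_1)=\psi(0,1/2)=\frac1{2\sqrt\pi}.
\end{equation}

Let $D^n=\theta^n_1-\theta^n_2$. We first bound both values of KG in terms of
$\|D^N\|_2$. Under any policy,
\[
\max_x\theta^N_x\le\frac{\theta^N_1+\theta^N_2+|D^N|}2
+\sum_d(\theta^N_d-\theta^N_1)^+ .
\]
By Jensen's inequality,
$\E(\theta^N_d-\theta^N_1)^+\le\E(\mu_d-\mu_1)^+=\psi(m,s^2+1)$. Call this
number $\delta'$. Since $s^2+1-\tau\le N+1$, \eqref{eq:psi} and
\eqref{eq:bounds} show that $\delta'\to\delta$. As
$\E\,\theta^N_1=\E\,\theta^N_2=0$, we obtain
$V^\pi\le\frac12\|D^N\|_2+N\delta'$. For a fixed allocation this reads
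\[
v(z)\le\tfrac12\sqrt{t_1(z_1)+t_2(z_2)}+N\delta'.
\]
Under KG, $D^n$ is a martingale starting at $0$, and its conditional variances
in \eqref{eq:update} telescope. Thus
$\|D^N\|_2^2=\E[t_1(Z^N_1)+t_2(Z^N_2)]$. Another use of Jensen's inequality
gives
\begin{equation}\label{eq:both}
\max(F^{\KG},V^{\KG})\le\tfrac12\|D^N\|_2+N\delta'.
\end{equation}

We next show that KG keeps $D^N$ small. Work on the event $A$. At each time
$n<N$ some decoy is still unmeasured, and by \eqref{eq:kg} and
Lemma~\ref{lem:scales} its knowledge gradient is at least $\delta/2$. The
knowledge gradient of a contender is at most
\[
\psi(D^n,1/N)\le(2\pi N)^{-1/2}e^{-N(D^n)^2/2}.
\]
So KG measures a contender only if $|D^n|\le\sqrt{2\log N/N}$. Apply this at
the last time a contender is measured; if there is no such time, then $D^N=0$.
By \eqref{eq:update},
\[
|D^N|\le\frac{\sqrt{2\log N}+\max_{1\le n\le N}|G_n|}{\sqrt N}
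\qquad\text{on }A .
\]
A union bound gives
\[
\E\max_{1\le n\le N}G_n^2\le\int_0^\infty\min(1,Ne^{-u/2})\,du=2+2\log N .
\]
For the complement of $A$ we use $\E(D^N)^4\le\E(\mu_1-\mu_2)^4=12$. The
Cauchy--Schwarz inequality then gives $\E[(D^N)^2;A^c]\le\sqrt{12\eta}\to0$.
Substituting in \eqref{eq:both},
\[
\max(F^{\KG},V^{\KG})\le
\frac{\sqrt{2\log N}+\sqrt{2+2\log N}}{2\sqrt N}+\frac1{\sqrt N}+o(1).
\]
For large $s$ this is at most $(1+\sqrt{2+2\log N})/\sqrt N$. Together with
\eqref{eq:opt}, this proves the theorem.
\end{proof}

\section{Analysis of Submodularity of the Value of Information}

We now verify Assumption~\ref{ass} for the normal instance. The verification
covers allocations of every size, including those beyond the budget.

\begin{theorem}\label{thm:sub}
For fixed $N$ and all sufficiently large $s$, the instance of
Section~\ref{sec:normal} has a submodular value of information.
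\end{theorem}

Any $z'\ge z$ is reached from $z$ by adding one measurement at a time. So it is
enough to show that
\[
\Delta_{xx'}(z):=\rho_x(z+e_{x'})-\rho_x(z)\le0
\]
for all $x$, $x'$ and $z$. The next two lemmas do this.

\begin{lemma}[Distinct alternatives]
For all large $s$, we have $\Delta_{xx'}(z)\le0$ for every $z$ and all
$x\ne x'$.
\end{lemma}

\begin{proof}
Let $H_x$ be the distribution function of
$\mathcal N(\theta^0_x,t_x(z_x))$. Define $q_x$ so that $H_x-q_x$ is the same
function with $z_x+1$ in place of $z_x$. Independence gives
$v(z)=\int_{\mathbb R}\big(\mathbf 1_{y\ge0}-\prod_jH_j(y)\big)\,dy$, and hence
\begin{equation}\label{eq:mixed}
\Delta_{xx'}(z)=-\int_{\mathbb R}q_x(y)\,q_{x'}(y)
\prod_{j\ne x,x'}H_j(y)\,dy .
\end{equation}
For $y>0$ we have $q_x(\theta^0_x+y)=-q_x(\theta^0_x-y)\ge0$. If $x$ and $x'$
have the same prior mean, the integrand is therefore nonnegative almost
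everywhere. This settles the cases of two contenders and of two decoys.

By symmetry, it remains to treat contender $1$ and a decoy $d$. Pair $y$ with
$-y$ in \eqref{eq:mixed}. Since $q_1$ is odd and every $H_j$ is nonnegative and
nondecreasing, it suffices to prove that
\begin{equation}\label{eq:pair}
q_d(-y)H_2(-y)\le q_d(y)H_2(y)\qquad\text{for almost all }y>0 .
\end{equation}
For $y>m$ this is clear, because $q_d(-y)\le0\le q_d(y)$. Let $0<y<m$. We have
$t_2(z_2)\le1$, and $\log\Phi$ is concave with slope $\sqrt{2/\pi}>1/2$ at $0$.
Hence
\begin{equation}\label{eq:H}
H_2(-y)\le\Phi(-y)\le\tfrac12e^{-y/2}\le e^{-y/2}H_2(y).
\end{equation}

For $a\ge0$ and $0<\ell\le\infty$, put $P(a,\ell)=\Prob(a<G\le a+\ell)$. Then
\[
-\partial_a\log P(a,\ell)=\E[G\mid a<G\le a+\ell]\le\E[G\mid G>a]\le a+1 .
\]
Write $t=t_d(z_d)$ and $\bar t=t_d(z_d+1)\ge\tau$. We have
$q_d(\pm y)=P(a_\pm,\ell_\pm)$, where
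\[
a_\pm=(m\pm y)\,\bar t^{\,-1/2},\qquad
\ell_\pm=(m\pm y)\big(t^{-1/2}-\bar t^{\,-1/2}\big),
\]
and $\ell_\pm=\infty$ if $t=0$. Since $\ell_-\le\ell_+$,
\[
\log\frac{q_d(-y)}{q_d(y)}
\le\log\frac{P(a_-,\ell_+)}{P(a_+,\ell_+)}
\le(a_+-a_-)(1+a_+)
\le y\Big(\frac2{\sqrt\tau}+\frac{4m}\tau\Big).
\]
The last bracket does not depend on $y$ or $z$, and it tends to $0$ by
Lemma~\ref{lem:scales}. So $q_d(-y)\le e^{y/2}q_d(y)$ for large $s$.
Multiplying by \eqref{eq:H} gives \eqref{eq:pair}.
\end{proof}

\begin{lemma}[Repeated measurements]
For all large $s$, we have $\Delta_{xx}(z)\le0$ for every $z$ and $x$.
\end{lemma}

\begin{proof}
Fix the counts of the alternatives other than $x$, and let $Y$ be the largest
of their posterior means. Write $r=r_x$ and $t=t_x$. As a function of $k=z_x$,
the value of information is a constant plus
\[
w(k)=\E\,\psi\big(Y-\theta^0_x,\,t(k)\big).
\]
This is defined for all real $k\ge0$, and $w(0)=0$. Put
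$g(t)=\E\,\phi_t(Y-\theta^0_x)$. From \eqref{eq:psi} and $t'=-r'=r^2/N$ we get,
for $k>0$,
\[
w'=\frac{r^2g(t)}{2N},\qquad
w''=\frac{r^3}{2N^2}\big(rg'(t)-2g(t)\big).
\]
It therefore suffices to show that
\begin{equation}\label{eq:goal}
rg'(t)\le2g(t)\quad\text{for all }k\ge1,\qquad\text{and}\qquad w(2)\le2w(1).
\end{equation}
The estimates below are uniform in the fixed counts.

\emph{Suppose that $x$ is a decoy.} By Lemma~\ref{lem:scales}, $|Y|\le B$ with
probability at least $1-\eta$. So $w(1)\ge(1-\eta)\delta/2\ge\delta/4$ for
large $s$. For $k\ge1$ we have $r\le N$ and $\tau\le t\le s^2$. Thus
\eqref{eq:psi} and \eqref{eq:bounds} give
\[
g(t)\ge\frac{w(k)}{t}\ge\frac{\delta}{4s^2},\qquad
rg'(t)\le N\tau^{-3/2},\qquad
w(2)-w(1)\le N\tau^{-1/2}.
\]
Since $\tau/s^2\to1$, both parts of \eqref{eq:goal} hold for large $s$.

\emph{Suppose that $x$ is a contender, say $x=1$.} With probability at least
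$1-\eta$, the variable $Y$ equals the posterior mean of contender $2$. The
latter has law $\mathcal N(0,u)$ for some $u\in[0,1]$. Substituting it for $Y$
turns $g$ and $w$ into
\[
g_0(t)=\frac1{\sqrt{2\pi(t+u)}},\qquad
w_0(k)=\frac{\sqrt{t(k)+u}-\sqrt u}{\sqrt{2\pi}} .
\]
For $k\ge1$ we have $1/(N+1)\le t\le1$. By \eqref{eq:bounds},
\[
g'(t)\le g_0'(t)+2\eta(N+1)^{3/2}\le-\frac1{8\sqrt\pi}+2\eta(N+1)^{3/2},
\]
which is negative for large $s$. This gives the first part of \eqref{eq:goal}.

For the second part, $w_0$ is strictly concave and $w_0(0)=0$, so
$w_0(2)-2w_0(1)<0$. This quantity is continuous in $u\in[0,1]$ and does not
involve $s$. It is therefore at most $-c$ for some $c>0$ depending only on $N$.
Since $0\le\psi(y,t)\le1$ for $t\le1$, we have $|w-w_0|\le\eta$. Hence
$w(2)-2w(1)\le-c+3\eta<0$ for large $s$.
\end{proof}

\section{Conclusion}

Submodularity of the value of information constrains fixed allocations under
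the prior, while the knowledge-gradient policy acts on posteriors. When the
choices of a policy are greedy for the prior, the factor $1-(1-1/N)^N$ follows
in a few lines. For KG itself, the assumption guarantees exactly the factor
$1/N$ over general priors. For independent normal beliefs, the worst-case
factor lies between $1/N$ and $O(\sqrt{\log N/N})$; we have not determined its
exact order. Our instances change with $N$, so they do not conflict with the
consistency of KG on a fixed problem \cite{FPD}.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:adaptive}}\label{app:adaptive}

Let $V_n$ be the expected gain of the first $n$ steps of KG, so that
$V_{n+1}-V_n=\E\max_x\nu^n_x$. After these $n$ steps, run $\pi$ on new
measurements without showing it the earlier ones. By Jensen's inequality, the
pooled data have expected gain at least $V^\pi$. By hypothesis, each of the $N$
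new measurements adds at most $\E\max_x\nu^n_x$ to this gain. Hence
$V^\pi\le V_n+N(V_{n+1}-V_n)$, that is,
$V^\pi-V_{n+1}\le\alpha(V^\pi-V_n)$. Iterate from $V_0=0$. \qed

\subsection{Proof of Lemma~\ref{lem:scales}}\label{app:scales}

By scaling, $\psi(m/\sqrt\tau,1)=\delta/\sqrt\tau\to0$, so
$m/\sqrt\tau\to\infty$. By \eqref{eq:bounds},
$\delta\le\sqrt\tau\,e^{-m^2/(2\tau)}$, so
$m^2\le2\tau\log(\sqrt\tau/\delta)$. As $\tau/s^2\to1$, both limits follow.

Put $p=\Phi(-m/\sqrt\tau)$ and $B=\min\{m/2,\ \delta/(2p)\}$. Then $p\to0$ and
$B\to\infty$. The function $\psi(\cdot,\tau)$ is at least $\delta$ on $[0,m]$
and has slope at least $-p$ on $[m,\infty)$. For $|y|\le B$ it follows that
$\psi(m+y,\tau)\ge\delta-Bp\ge\delta/2$.

Under any policy, $\theta^n_x=\E[\mu_x\mid\F^n]$ is a martingale with variance
at most $\sigma_x^2$. Doob's maximal inequality and a union bound give
\[
\Prob(A^c)\le\eta:=\frac2{B^2}+\frac{4Ns^2}{m^2},
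\]
which tends to $0$. \qed

\end{document}
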